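# Score-Based Change Detection with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with $d$ parameters can be trained with memory proportional to $d$, but the score test that monitors it relies on a $d\times d$ Fisher information matrix. We determine how much of this matrix a monitor has to remember. Suppose the information is unknown and has condition number at most $\kappa$. We find, up to constant factors, the smallest detection delay attainable by any algorithm with $M\gtrsim d\log(2d\kappa)$ bits of memory, throughout the range where this delay is below $d$. At a fixed false alarm rate, and for a jump of size $\varepsilon$ in the Fisher metric, the delay is

$$\frac{\sqrt d}{\varepsilon^2}\,\min\Big\{\kappa,\ \max\Big(1,\ d\sqrt{\log(2\kappa)/M}\Big)\Big\}.$$

For ill-conditioned models, the classical delay $\sqrt d/\varepsilon^2$ therefore requires order $d^2\log\kappa$ bits. With the memory of the learner, detecting a jump can take as long as estimating it. We give a test that attains the trade-off without forming the information matrix, and we obtain the sharp dependence on the false alarm rate.

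## 1 Introduction

Gradient-based training scales to large models because it keeps only a few vectors of the size of the parameter. A model deployed on a data stream must also be monitored, and one would like the monitor to be as light as the learner. Liu, Salmon and Harchaoui [1] called for monitoring that is as effortless as training and proposed *auto-test*, which runs score tests through automatic differentiation. Its linear statistic normalizes the score by the inverse Fisher information. Both implementations analyzed in [1, Appendix A] take space of order at least $d^2$.

This normalization matters. With it, a jump of unit size in the Fisher metric is detected from about $\sqrt d$ observations, whereas estimating the jump takes about $d$. Without it, a jump along a flat direction of the loss is hidden by noise in the steep directions. For large models, the information matrix is usually replaced by a diagonal, Kronecker-factored or low-rank surrogate [2, 3]. Can some surrogate, or some entirely different algorithm, keep the $\sqrt d$ delay with much less than quadratic memory?

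We show that for ill-conditioned models none can, and we determine the trade-off between memory, delay, conditioning and false alarm rate. The lower bound holds for all algorithms. It holds even if they may train for arbitrarily long before the change and may freely access the last $d/16$ observations. It is attained by the *probe test*, which stores a few random vectors with covariance comparable to the inverse information. The proofs are in the Appendix.

**Previous work on change detection.** The reduction of a parameter change to a change in the mean of the score is classical [4]. Minimax rates for high-dimensional mean changes were obtained in [5, 6], without memory constraints. Random projections were used for change detection under identity covariance in [7], and for two-sample testing in [8]. Our statistic is a cross-product of independent sums, as in [9].

**Previous work on memory constraints.** Memory lower bounds are known for parity learning [10], linear prediction [11, 12], planted structures [13] and robust mean testing [14]. The preprint [15] bounds the bits needed to encode a preconditioner within a class of regression algorithms. These results do not concern detection delay under an unknown information matrix.

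The closest work is that of Andoni et al. [16] on sketching a positive semidefinite quadratic form to relative error $\eta$. They give an upper bound of $O(d\eta^{-2}\log d)$ bits and a lower bound of $\Omega(d\eta^{-2})$ bits. Their lower bound does not apply to monitoring. A monitor's query is drawn from the very distribution whose covariance was sketched, and it arrives with many other samples from that distribution. Our argument handles this dependence, and as a by-product removes their logarithmic gap.

## 2 Score-Based Monitoring with Bounded Memory

Let $W_1,W_2,\dots$ be independent observations, and let $X_t:=\nabla_\theta\log p_\theta(W_t)|_{\theta=\theta_0}\in\mathbb R^d$ be their scores at the current parameter. Before a change, the scores are centered and their covariance is the Fisher information $\mathcal I$. A small jump $\Delta$ moves their mean to $\mu\approx\mathcal I\Delta$, so that $\mu^\top\mathcal I^{-1}\mu\approx\Delta^\top\mathcal I\Delta$. We consider the following problem.

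**(P0)** Detecting a jump in the score stream:

$$\mathbf H_0:\ X_t\sim P_0\ \text{ for all }t,\qquad\quad \mathbf H_1:\ X_t\sim P_0\ \text{ for }t\le\tau,\quad X_t\sim P_1\ \text{ for }t>\tau .$$

The changepoint $\tau$ and the laws $P_0,P_1$ are unknown. The constants $\kappa\ge1$, $\sigma\ge1$ and $\varepsilon>0$ below are known.

**Assumption 1.**

- A1: $P_0$ has mean zero and covariance $\mathcal I$, with $\kappa^{-1}I_d\preceq\mathcal I\preceq I_d$. Moreover, $\mathbb E_{P_0}e^{\langle v,X\rangle}\le e^{\sigma^2v^\top\mathcal Iv/2}$ for all $v$.
- A2: $P_1$ has mean $\mu$ with $\mu^\top\mathcal I^{-1}\mu\ge\varepsilon^2$, and covariance at most $\sigma^2\mathcal I$.

The *Gaussian subclass* consists of the pairs $P_0=\mathcal N(0,\mathcal I)$, $P_1=\mathcal N(\mu,\mathcal I)$ that satisfy Assumption 1. Throughout, $c$ and $C$ are positive constants that depend only on $\sigma$ and may change from line to line.

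### 2.1 Monitors and their delay

An *$M$-bit monitor* keeps a state $S_t\in\{0,1\}^M$. At time $t$ it computes $S_t$, and decides whether to raise an alarm, as an arbitrary measurable function of $t$, $S_{t-1}$, $X_t$ and an independent random seed $U$. A *buffered* monitor may also read the preceding $\lfloor d/16\rfloor$ scores, at infinite precision and at no cost.

We control false alarms over windows, following Lai [17]. A monitor *achieves delay $n$ at level $\alpha$* if there is a burn-in time $\tau_0$ such that, for all $\tau\ge\tau_0$ and all admissible $(P_0,P_1)$, the probability of an alarm during $\tau+1,\dots,\tau+n$ is

- at most $\alpha$ when there is no change;
- at least $3/4$ when the changepoint is $\tau$.

Let $D(M)$ be the smallest delay achieved by an $M$-bit monitor. Write $\ell:=\log(1/\alpha)$ and, for $1\le k\le d$,

$$\Lambda(k):=\min\Big\{\kappa\sqrt{d\ell},\ \ d\Big(\sqrt{\ell/k}+\ell/k\Big)\Big\}.\tag{1}$$

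### 2.2 The probe test

If $z\sim\mathcal N(0,\mathcal I^{-1})$, then $\mathbb E\langle z,x\rangle^2=x^\top\mathcal I^{-1}x$. A few such *probes* therefore estimate the score statistic. This is the Johnson–Lindenstrauss device used in [16, 18]. We generate the probes from the stream by a stochastic gradient Langevin recursion [19].

**Algorithm 1 (probe test).** *Input:* the number of probes $k$ and a block length $m$.

1. For $i=1,\dots,k$:
   - Set $z=0$.
   - Repeat $\lceil\kappa\rceil$ times: read $N_0$ new scores, draw $\xi\sim\mathcal N(0,I_d)$, and set $z\leftarrow z-N_0^{-1}\sum_t\langle X_t,z\rangle X_t+\xi$.
   - Round $z$ at random to a fixed grid and store it as column $i$ of a matrix $Z$.
2. Split the rest of the stream into cycles of $2m$ scores. In each cycle, let $V_1$ and $V_2$ be the sums over the two halves, divided by $\sqrt m$.
3. At the end of the cycle, raise an alarm if $T:=V_1^\top GV_2$ exceeds a threshold, where $G=ZZ^\top$. Also raise an alarm whenever $\|X_t\|>C\sqrt{d\kappa}$.

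When the first term in (1) is the smaller one, we skip step 1 and take $G=I_d$. The statistic is computed as $\langle Z^\top V_1,Z^\top V_2\rangle$, so $G$ is never formed. The tuning constants are specified in the Appendix.

## 3 Level, Power and Memory

We assume $3\le\ell\le\sqrt d$ throughout. The first result gives the guarantee of the probe test.

**Proposition 1 (Upper bound).** *Let $k\le d$ be a positive integer with $\Lambda(k)/\varepsilon^2\le d$. Under Assumption 1, the probe test achieves delay at most $C\lceil\Lambda(k)/\varepsilon^2\rceil$ at level $\alpha$. Its burn-in is polynomial in $d$ and $\kappa$, and it uses at most $C\{kd\log(2\kappa)+d\log(2d\kappa)\}$ bits.*

The second result shows that no algorithm does better.

**Proposition 2 (Lower bound).** *Let $k\in[1,d]$, and suppose that either $M\le kd\log(2\kappa)$ or $k=d$. If a buffered $M$-bit monitor achieves delay $n$ at level $\alpha$ on the Gaussian subclass, then $n\ge c\min\{d,\Lambda(k)/\varepsilon^2\}$.*

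Together they give our main result.

**Theorem 3 (Memory–delay law).** *Let $M\ge Cd\log(2d\kappa)$ and $k:=\min\{d,\ M/(d\log 2\kappa)\}$. Then*

$$c\,\min\Big\{d,\Big\lceil\frac{\Lambda(k)}{\varepsilon^2}\Big\rceil\Big\}\ \le\ \min\{d,D(M)\}\ \le\ C\,\min\Big\{d,\Big\lceil\frac{\Lambda(k)}{\varepsilon^2}\Big\rceil\Big\}.$$

*The same bounds hold for buffered monitors and on the Gaussian subclass.*

The lower bound uses a random information matrix with about $d/2$ steep directions and $d/2$ flat ones. A random jump then acts as a small increase of noise in the sum of the recent scores. The key step, Lemma 6, shows that a memory which is sensitive to noise at a fine scale must carry information at every coarser scale. A transport inequality turns this into a bound on the power of any test.

**Remark.** The proof uses only that $S_\tau$ has $M$ bits. The state may even be computed from the exact matrix $\mathcal I$. Thus Proposition 2 covers every compressed representation of the information, followed by any number of Hessian-vector products on the buffered scores.

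## 4 Examples

**Memory budgets.** Fix $\alpha$, let $\varepsilon=1$, and let $\kappa=d^a$ for a fixed $a\ge1/2$. Theorem 3 gives the following orders.

| Memory in bits | $d\log d$ | $d^{3/2}\log d$ | $d^2\log d$ or more |
|---|---|---|---|
| Optimal delay, capped at $d$ | $d$ | $d^{3/4}$ | $\sqrt d$ |

For general $\kappa$, additional memory brings no gain in order until $M$ reaches about $d^2\log(2\kappa)/\kappa^2$. Below that point, the Euclidean statistic with $G=I_d$ is already optimal.

**Logistic regression.** Let a label $y$ be uniform on $\{\pm1\}$, and let the features be $x\mid y\sim\mathcal N(y\nu,\Sigma)$ with $\Sigma$ unknown. The logistic model holds with $\theta=2\Sigma^{-1}\nu$. At $\theta_0=0$, the score is $yx/2\sim\mathcal N(\nu/2,\Sigma/4)$, and it is independent of $y$. The raw data can therefore be simulated from the scores and the seed. Hence Proposition 2 applies to every monitor of this classifier, including those that do not use gradients.

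**Sketching quadratic forms.** The same argument matches the upper bound of [16].

**Corollary 4.** *Let $C/\sqrt d\le\eta\le c$. Consider a randomized sketch of positive semidefinite $d\times d$ integer matrices $Q$ with entries at most $d^4$ in absolute value. Suppose that, for each fixed $x\in\mathbb R^d$, it returns $(1\pm\eta)x^\top Qx$ with probability at least $0.9$. Then it uses at least $c\,d\eta^{-2}\log d$ bits.*

## 5 Conclusion

We determined the optimal delay of monitoring with bounded memory when the Fisher information is unknown. For ill-conditioned models, the advantage of testing over estimation is paid for in memory, and its full benefit requires as many bits as the information matrix itself.

The characterization stops at delays of order $d$. Beyond that point the post-change data can reveal the information matrix, and we prove only that the delay is at least $cd$. Sparse jumps and dependent scores are not treated. We also made no attempt to shorten the burn-in.

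## Outline of Appendix

Appendix A constructs the probes in finite precision. Appendix B proves the level and power of the probe test, and then the lower bound and its consequences.

## A Implementation Details

We use the following standard bounds [20, Chapter 4]. For $x\ge d$, each holds with probability at least $1-2e^{-x}$.

- A vector drawn from $P_0$, or from $\mathcal N(0,I_d)$, has norm at most $C\sqrt x$.
- The empirical second moment of $N_0\ge x$ draws from $P_0$ is within $C\sqrt{x/N_0}$ of $\mathcal I$ in operator norm.
- For $k\le d$, a $d\times k$ matrix with independent centered entries, either standard Gaussian or bounded by one, has operator norm at most $C\sqrt x$.

**Lemma 5.** *Step 1 of Algorithm 1 can be run on at most $Cd^3\kappa^6$ scores, with $C\{kd\log(2\kappa)+d\log(2d\kappa)\}$ bits, so that:*

*(a) with probability at least $1-\alpha/4$, we have $\|\mathcal I^{1/2}Z\|\le C\sqrt d$;*

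*(b) for each fixed $\mu$, with probability at least $0.85$, the bound in (a) holds and $\|Z^\top\mu\|^2\ge ck\,\mu^\top\mathcal I^{-1}\mu$.*

*Proof.* Let $J=\lceil\kappa\rceil$, and let $\eta\in(0,1)$ be a small absolute constant. We first analyze a run whose registers have unbounded range.

*The exact recursion.* Let $\bar z_0=0$ and $\bar z_{j+1}=(I_d-\mathcal I)\bar z_j+\xi_j$, with the same $\xi_j$ as in the algorithm. Then $\bar z_J\sim\mathcal N(0,\Gamma)$, where $\Gamma=\sum_{j<J}(I_d-\mathcal I)^{2j}$. For an eigenvalue $\lambda\in[1/\kappa,1]$ of $\mathcal I$, the corresponding eigenvalue of $\mathcal I\Gamma$ is

$$\frac{1-(1-\lambda)^{2J}}{2-\lambda}\in[0.4,\,1].$$

Hence $0.4\,\mathcal I^{-1}\preceq\Gamma\preceq\mathcal I^{-1}$, and every $\bar z_j$ has covariance at most $\kappa I_d$.

*Sampling error.* Let $\hat{\mathcal I}_j$ be the empirical second moment in step $j$. Take $N_0=\lceil Cd^2\kappa^5\rceil$, and apply the standard bounds with $x$ a large multiple of $d\kappa$. A union bound shows that, with probability at least $1-\alpha/8$, all steps of all probes satisfy

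$$\|X_t\|\le C\sqrt{d\kappa},\qquad\|\bar z_j\|\le C_1\kappa\sqrt d,\qquad\|\hat{\mathcal I}_j-\mathcal I\|\le\frac{\eta}{2JC_1\kappa\sqrt d}\le\frac1\kappa .$$

In particular, $\|I_d-\hat{\mathcal I}_j\|\le1$. Keep the working vectors to precision $(2d\kappa)^{-C}$, so that the total rounding error $r_j$ in step $j$ has norm at most $\eta/(2J)$. The computed iterates satisfy

$$z_{j+1}-\bar z_{j+1}=(I_d-\hat{\mathcal I}_j)(z_j-\bar z_j)-(\hat{\mathcal I}_j-\mathcal I)\bar z_j+r_j .$$

Summing over the $J$ steps gives $\|z_J-\bar z_J\|\le\eta$.

*Final rounding.* Round each coordinate of $z_J$ independently and without bias to an adjacent point of $\eta\mathbb Z$. Then $Z=\bar Z+E_1+E_2$, where:

- the columns of $\bar Z$ are independent $\mathcal N(0,\Gamma)$ vectors;
- the columns of $E_1$ have norm at most $\eta$ on the event above;
- given the unrounded probes, the entries of $E_2$ are independent, centered and bounded by $\eta$.

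The matrix norm bound, applied to $\Gamma^{-1/2}\bar Z$ and to $E_2$, now gives (a).

For (b), put $s^2=\mu^\top\mathcal I^{-1}\mu$, so that $\|\mu\|\le s$. We have $\|\bar Z^\top\mu\|^2\sim(\mu^\top\Gamma\mu)\chi^2_k$. Hence $\|\bar Z^\top\mu\|\ge c_1\sqrt k\,s$ with probability at least $0.95$, for an absolute constant $c_1>0$. Also $\|E_1^\top\mu\|\le\eta\sqrt k\,s$. By Markov's inequality, $\|E_2^\top\mu\|\le\sqrt{20}\,\eta\sqrt k\,s$ with probability at least $0.95$. Taking $\eta\le c_1/12$ proves (b).

*Memory.* On the events above, all working quantities are bounded by $(2d\kappa)^C$, so they fit in $Cd\log(2d\kappa)$ bits. By (a), each stored probe has norm at most $C\sqrt{d\kappa}$. A volume comparison shows that a ball of this radius contains at most $(C\sqrt\kappa)^d$ points of $\eta\mathbb Z^d$. Each probe therefore takes $Cd\log(2\kappa)$ bits. If any of these size bounds is exceeded, the actual monitor sets the probe to zero. This does not affect the events used in (a) and (b). ∎

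## B Theoretical Results and Proofs

### B.1 Level and power of the probe test

*Proof of Proposition 1.* Condition on $G$, and let $H=\mathcal I^{1/2}G\mathcal I^{1/2}$. Suppose that $\|H\|_F\le a_F$ and $\|H\|\le a$ for known constants $a_F,a\ge1$. Put $h=a_F\sqrt\ell+a\ell$.

*Null hypothesis.* The vectors $\zeta_i=\mathcal I^{-1/2}V_i$ are independent and $\sigma$-sub-Gaussian, and $T=\zeta_1^\top H\zeta_2$. Let $g\sim\mathcal N(0,I_d)$ be independent of them. For $0\le\lambda\le1/(2\sigma^2a)$,

$$\mathbb Ee^{\lambda T}\le\mathbb Ee^{\lambda^2\sigma^2\|H\zeta_2\|^2/2}=\mathbb Ee^{\lambda\sigma g^\top H\zeta_2}\le\mathbb Ee^{\lambda^2\sigma^4\|Hg\|^2/2}=\det(I_d-\lambda^2\sigma^4H^2)^{-1/2}\le e^{\lambda^2\sigma^4a_F^2}.$$

Chernoff's bound gives $\mathbb P(T>C_2h)\le\alpha/4$ for a suitable constant $C_2$. We use the threshold $C_2h+1$.

*Alternative hypothesis.* In a cycle that lies entirely after the change, independence of $V_1$ and $V_2$ gives

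$$\mathbb ET=s:=m\,\mu^\top G\mu,\qquad\operatorname{Var}T\le2\sigma^2as+\sigma^4a_F^2 .$$

By Chebyshev's inequality, $\mathbb P(T>C_2h+2)\ge0.95$ whenever $s\ge Ch$.

*The two choices of $G$.* For $G=I_d$, we can take $a=1$ and $a_F=\sqrt d$, and we have $s\ge m\varepsilon^2/\kappa$. Since $\ell\le d$, the condition $m\varepsilon^2\ge C\kappa\sqrt{d\ell}$ suffices.

For $G=ZZ^\top$, the matrix $H$ has rank at most $k$. Lemma 5(a) allows $a=Cd$ and $a_F=Cd\sqrt k$, and Lemma 5(b) gives $s\ge cmk\varepsilon^2$. The condition $m\varepsilon^2\ge Cd(\sqrt{\ell/k}+\ell/k)$ suffices.

We therefore take $m=\lceil C\Lambda(k)/\varepsilon^2\rceil$, which is at most $Cd$.

*Finite precision.* A score of norm above $C\sqrt{d\kappa}$ triggers an alarm and is skipped. In a cycle with no such score, $V_1$, $V_2$ and $G$ have norms at most $(2d\kappa)^C$. Thus $Cd\log(2d\kappa)$ further bits suffice to compute $T$ within $1$.

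*Windows.* A window of length $4m$ contains the ends of exactly two cycles, and the second cycle lies inside the window. Under the null, a false alarm requires one of four events:

- the bound in Lemma 5(a) fails;
- one of at most $6m$ scores is too large;
- the first cycle has $T>C_2h$;
- the second cycle has $T>C_2h$.

Each contributes at most $\alpha/4$. Under the alternative, the second cycle yields an alarm with probability at least $0.85\times0.95>3/4$. ∎

### B.2 Sensitivity of a short message to noise

Let $b$ be a random vector in $\mathbb R^d$ with law $\nu$ and finite second moment. Let $z\sim\mathcal N(0,I_d)$ be independent of $b$. For $u\in(0,1)$, define

$$b_u=\sqrt{1-u}\,b+\sqrt u\,z,\qquad w_u=\sqrt{1-u}\,z-\sqrt u\,b,\qquad\varphi_\nu(u)=\mathbb E\big\|\mathbb E[w_u\mid b_u]\big\|^2,$$

and let $\nu_u$ be the law of $b_u$.

Differentiating the Gaussian convolution shows that the gradient of the log-density of $\nu_u$ relative to $\mathcal N(0,I_d)$ is $-\sqrt{(1-u)/u}\;\mathbb E[w_u\mid b_u]$. De Bruijn's identity [21, Chapter 5] states that relative entropy is the integral of relative Fisher information along the Ornstein–Uhlenbeck flow. In the time variable $s$ with $e^{-2s}=1-u$, it gives

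$$\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,I_d)\big)=\int_0^1\frac{\varphi_\nu(u)}{2u}\,du .\tag{2}$$

**Lemma 6 (A fine scale costs all coarser scales).** *Let $A$ be a $d\times N$ standard Gaussian matrix with $N\ge2$. Let $S$ be a random variable with at most $2^M$ values and arbitrary dependence on $A$. Let $e$ be uniform on the unit sphere of $\mathbb R^N$ and independent of $(A,S)$. If $\nu$ is the conditional law of $b=Ae$ given $(S,e)$, then*

$$\mathbb E\,\varphi_\nu(u)\le\frac{3M}{(N-1)\log(1/u)}\qquad\text{whenever }\log(1/u)\ge2 .$$

*Proof.* Let $O=(e_1,\dots,e_N)$ be a uniformly random orthonormal basis, independent of $(A,S,z)$. Put

$$\mathcal G=(S,e_1,e_2,Ae_1),\qquad K=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Ae_2\mid\mathcal G)\,\|\,\mathcal N(0,I_d)\big).$$

The vectors $Ae_j$ are independent standard Gaussians, and they are independent of $O$. The chain rule for mutual information gives

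$$M\log2\ \ge\ I(A;S\mid O)=\sum_{j=1}^NI\big(Ae_j;\ S,Ae_1,\dots,Ae_{j-1}\mid O\big)\ \ge\ (N-1)K.\tag{3}$$

In the last step, we keep only $(S,e_1,e_j,Ae_1)$ in each term with $j\ge2$.

For $v\in(0,1)$, define

$$b'_v=\sqrt{1-v}\,Ae_2+\sqrt v\,z,\qquad w'_v=\sqrt{1-v}\,z-\sqrt v\,Ae_2,\qquad\psi(v)=\mathbb E\big\|\mathbb E[w'_v\mid b'_v,\mathcal G]\big\|^2 .$$

Applying (2) conditionally on $\mathcal G$ yields $K=\int_0^1\psi(v)\,dv/(2v)$.

We claim that

$$\psi(v)\ge(1-v)\,\mathbb E\varphi_\nu(u)\qquad\text{for }u<v<1.\tag{4}$$

Choose $\beta\in(0,\pi/2)$ such that $(1-u)\sin^2\beta+u=u/v$, and set

$$e=e_1\cos\beta+e_2\sin\beta,\qquad e'=-e_1\sin\beta+e_2\cos\beta .$$

Then $(e,e')$ is a uniformly random orthonormal pair, independent of $(A,S,z)$. So we may use this $e$ to compute $\mathbb E\varphi_\nu(u)$. With $b=Ae$, direct substitution gives

$$b_u=\sqrt{1-u}\,\cos\beta\;Ae_1+\sqrt{u/v}\;b'_v,\qquad\quad w'_v=\sqrt{\frac{1-v}{1-u}}\;w_u-\sqrt v\,\cos\beta\;Ae' .$$

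The first identity shows that $(b_u,S,e)$ is a function of $(b'_v,\mathcal G)$. Replacing $e'$ by $-e'$ preserves the joint law of $(A,S,z,e,e')$, so $\mathbb E[Ae'\mid b_u,S,e]=0$. Jensen's inequality and the second identity now give

$$\psi(v)\ge\mathbb E\big\|\mathbb E[w'_v\mid b_u,S,e]\big\|^2=\frac{1-v}{1-u}\,\mathbb E\varphi_\nu(u),$$

which proves (4).

Integrating (4), we obtain

$$K\ge\mathbb E\varphi_\nu(u)\int_u^1\frac{1-v}{2v}\,dv\ge\mathbb E\varphi_\nu(u)\,\frac{\log(1/u)-1}{2}\ge\mathbb E\varphi_\nu(u)\,\frac{\log(1/u)}4 .$$

Combining this with (3) and $4\log2<3$ completes the proof. ∎

The next lemma converts this bound into a bound on relative entropy. It combines two known tools: transport along the Ornstein–Uhlenbeck flow [23], and the control of relative entropy by transport cost after smoothing [24].

**Lemma 7.** *Let $\gamma>0$, $u>0$ and $u'=(1+\gamma)u\le1/2$. There is a probability measure $\pi$ on $[u/2,u']$, not depending on $\nu$, such that*

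$$\mathrm{KL}(\nu_{u'}\,\|\,\nu_u)\le4\min\{\gamma,\gamma^2\}\int\varphi_\nu\,d\pi .$$

*Proof.* Put $a=u/2$, $v=(u-a)/(1-a)$ and $v'=(u'-a)/(1-a)$. Then $[v,v']\subset[u/2,u']$. The kernel $x\mapsto\mathcal N(\sqrt{1-a}\,x,\,aI_d)$ maps $\nu_v$ to $\nu_u$ and $\nu_{v'}$ to $\nu_{u'}$. Applying the joint convexity of relative entropy to an optimal coupling gives

$$\mathrm{KL}(\nu_{u'}\,\|\,\nu_u)\le\frac{1-a}{2a}\,W_2^2(\nu_v,\nu_{v'})\le\frac1u\,W_2^2(\nu_v,\nu_{v'}).$$

We have $db_x/dx=w_x/(2\sqrt{x(1-x)})$. The curve $x\mapsto\nu_x$ therefore solves the continuity equation with velocity $\mathbb E[w_x\mid b_x]/(2\sqrt{x(1-x)})$. The $W_2$ distance along such a curve is at most the integral of the $L^2$ norm of its velocity [22, Theorem 8.3.1]. Since $x\le1/2$,

$$W_2(\nu_v,\nu_{v'})\le\int_v^{v'}\sqrt{\varphi_\nu(x)}\,\frac{dx}{\sqrt{2x}} .$$

Let $\pi$ be the measure $dx/\sqrt{2x}$ on $[v,v']$, normalized to mass one. Its mass before normalization has square

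$$2\big(\sqrt{v'}-\sqrt v\big)^2=\frac{u}{1-a}\big(\sqrt{1+2\gamma}-1\big)^2\le4u\min\{\gamma,\gamma^2\}.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

### B.3 The hard instance

Let $d\ge32$ and $\kappa\ge\kappa_0:=40^{12}$. Put $r=\lfloor d/2\rfloor$ and $\delta=10/\kappa$. Draw a $d\times r$ standard Gaussian matrix $B$, and let

$$\Sigma=BB^\top/r+\delta I_d .$$

By [25], $\mathbb P(\|B\|>\sqrt d+\sqrt r+x)\le e^{-x^2/2}$. Hence $\|B\|\le3\sqrt r$ with probability at least $1-e^{-r/8}$, and in that case $\mathcal I=\Sigma/10$ satisfies A1.

We multiply the scores by $\sqrt{10}$, which does not change the size of a jump, and write

$$X_t=Bg_t+\sqrt\delta\,z_t+\mu\,\mathbf 1\{t>\tau\},$$

where $g_t\sim\mathcal N(0,I_r/r)$ and $z_t\sim\mathcal N(0,I_d)$ are all independent. Under $\mathbb Q_0$ we set $\mu=0$. Under $\mathbb Q_1$ we draw $\mu\sim\mathcal N(0,\gamma\delta I_d/n)$ independently. Both laws include the randomness of $B$.

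We will use the following consequence of data processing. For any event $\mathcal A$ and any laws $P,Q$,

$$P(\mathcal A)\log\frac1{Q(\mathcal A)}\le\log2+\mathrm{KL}(P\|Q).\tag{5}$$

**Lemma 8.** *Let $L,n\le d/16$, $\tau\ge L$ and $0<\gamma\le\kappa^{2/3}$. Let $S$ be a function of $(B,U,X_1,\dots,X_\tau)$ with at most $2^M$ values. For every event $\mathcal A$ determined by $(S,U,X_{\tau-L+1},\dots,X_{\tau+n})$,*

$$\big(\mathbb Q_1(\mathcal A)-e^{-cd}\big)\log\frac1{\mathbb Q_0(\mathcal A)}\ \le\ \log2+C\Big(\frac{d\gamma^2}{\kappa^2}+\min\{\gamma,\gamma^2\}\,\frac{M}{d\log2\kappa}\Big).$$

*Proof.* *Step 1: isolating one vector.* Transform $X_{\tau+1},\dots,X_{\tau+n}$ by an $n\times n$ orthogonal matrix whose first row is $n^{-1/2}(1,\dots,1)$. The last $n-1$ resulting vectors do not involve $\mu$. The first one is

$$Y=Bg+\sqrt{\delta_i}\,z\quad\text{under }\mathbb Q_i,\qquad\delta_0=\delta,\quad\delta_1=(1+\gamma)\delta .$$

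Here $g\sim\mathcal N(0,I_r/r)$ and $z\sim\mathcal N(0,I_d)$ are independent of each other and of $B$, $U$, $S$ and all the other latent variables.

Apart from $Y$, the event $\mathcal A$ involves $q=L+n-1$ vectors of the form $Bg_j+\sqrt\delta z_j$. Let $V$ be the span of their $g_j$. Almost surely, its codimension in $\mathbb R^r$ is $N=r-q\ge3d/8$. Let $g_V$ be the projection of $g$ on $V$, and define the side information

$$\mathcal F=\big(U,\ (g_j,z_j,Bg_j)_{j\le q},\ g_V\big).$$

Choose an orthonormal basis of $V^\perp$ as a function of $\mathcal F$. In this basis, let $A$ be the restriction of $B$ to $V^\perp$, and write $g-g_V=\rho e$ with $\|e\|=1$. Conditionally on $\mathcal F$:

- $A$ is a $d\times N$ standard Gaussian matrix;
- $e$ is uniform on the sphere, and $r\rho^2\sim\chi^2_N$;
- the four objects $e$, $\rho$, $z$ and $(A,S)$ are independent.

The vector $Bg_V$ is a function of $\mathcal F$. So $\mathcal A$ is determined by $\mathcal F$, $S$ and

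$$Y'=Y-Bg_V=\rho\,Ae+\sqrt{\delta_i}\,z .$$

*Step 2: revealing the total variance.* Under $\mathbb Q_i$, define $R=(\rho^2+\delta_i)^{1/2}$. Let $P_i$ be the law under $\mathbb Q_i$ of

$$\big(\mathcal F,\ S,\ e,\ R,\ Y'\mathbf 1\{R^2\ge1/2\}\big).$$

The event $\mathcal A\cap\{R^2\ge1/2\}$ is determined by this tuple. Since $N/r\ge3/4$, the lower tail of $\chi_N^2$ gives $P_1(R^2<1/2)\le e^{-cd}$. By (5), it remains to bound $\mathrm{KL}(P_1\|P_0)$.

The triple $(\mathcal F,S,e)$ has the same law under both hypotheses, and $R$ is independent of it. The two laws of $rR^2-r\delta$ are those of $\chi+a$ and $\chi$, where $\chi\sim\chi_N^2$ and $a=r\delta\gamma$. We use the bound $\log(1+x)\ge x-x^2/2$ for $x\ge0$, together with

$$\mathbb E\chi^{-1}=\frac1{N-2},\qquad\mathbb E\chi^{-2}=\frac1{(N-2)(N-4)}.$$

The relative entropy between the two laws of $R$ is then

$$\frac a2-\frac{N-2}2\,\mathbb E\log\Big(1+\frac a\chi\Big)\le\frac{a^2}{4(N-4)}\le\frac{Cd\gamma^2}{\kappa^2}.\tag{6}$$

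*Step 3: the remaining vector.* Fix a value of $R$ in the support of $P_1$ with $R^2\ge1/2$. Put $u=\delta/R^2$ and $u'=(1+\gamma)u$. Let $\nu$ be the conditional law of $Ae$ given $(\mathcal F,S,e)$. Given $(\mathcal F,S,e,R)$, the vector $Y'/R$ has law $\nu_u$ under $P_0$ and law $\nu_{u'}$ under $P_1$. Moreover,

$$u'\le20(1+\gamma)/\kappa\le40\kappa^{-1/3}\le\kappa^{-1/4}.$$

Apply Lemma 7, and then apply Lemma 6 conditionally on $\mathcal F$. This gives

$$\mathbb E\,\mathrm{KL}(\nu_{u'}\|\nu_u)\le4\min\{\gamma,\gamma^2\}\,\frac{12M}{(N-1)\log\kappa}\le C\min\{\gamma,\gamma^2\}\,\frac M{d\log2\kappa}.\tag{7}$$

Values of $R$ with $R^2<1/2$ contribute nothing further. By the chain rule, $\mathrm{KL}(P_1\|P_0)$ is at most the sum of the bounds (6) and (7). ∎

### B.4 Proofs of the main results

*Proof of Proposition 2.* Since $n\ge1$, the claim is trivial for bounded $d$, so let $d$ be large. Suppose that $n\le d/16$ and $n\varepsilon^2\le c_0\Lambda(k)$. We derive a contradiction for a small absolute constant $c_0\le1/8$.

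Fix $\tau\ge\max\{\tau_0,d\}$, and let $\mathcal A$ be the event of an alarm during $\tau+1,\dots,\tau+n$. Put $\gamma=4n\varepsilon^2/d$. Then

$$\gamma\le4c_0\,\kappa\sqrt{\ell/d},\qquad\gamma\le4c_0\big(\sqrt{\ell/k}+\ell/k\big).\tag{8}$$

*Case 1: $\kappa\ge\kappa_0$ and $M\le kd\log2\kappa$.* We use the hard instance. The kernel of $B^\top$ has dimension $d-r\ge d/2$, and $\Sigma$ acts as $\delta I_d$ on it. Under $\mathbb Q_1$, the size $\mu^\top\Sigma^{-1}\mu$ is therefore at least $\gamma/n$ times a $\chi^2_{d-r}$ variable. It exceeds $\gamma d/(4n)=\varepsilon^2$ with probability at least $1-e^{-cd}$.

Thus the random instance lies in the Gaussian subclass, except with probability $e^{-cd}$. Since $\alpha\ge e^{-\sqrt d}$, the guarantees of the monitor imply

$$\mathbb Q_0(\mathcal A)\le2\alpha,\qquad\mathbb Q_1(\mathcal A)\ge0.72 .$$

By (8) and $\ell\le\sqrt d$, we have $\gamma/\kappa\le d^{-1/4}$ and $\gamma\le\sqrt d$. Hence $(\gamma/\kappa)^3\le1/\kappa$, that is, $\gamma\le\kappa^{2/3}$. So Lemma 8 applies with $S=S_\tau$ and $L=\lfloor d/16\rfloor$.

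We now bound its two terms. The first inequality in (8) gives $d\gamma^2/\kappa^2\le16c_0^2\ell$. The second gives $k\gamma^2\le64c_0^2\ell$ when $\ell\le k$, and $k\gamma\le8c_0\ell$ when $\ell>k$. Lemma 8 therefore yields

$$0.7(\ell-\log2)\le\log2+Cc_0\ell .\tag{9}$$

For $\ell\ge3$ we have $0.7\ell-1.7\log2\ge0.3\ell$. So (9) is impossible when $c_0$ is small.

*Case 2: $\kappa<\kappa_0$ or $k=d$.* Here (8) gives $\gamma\le Cc_0\sqrt{\ell/d}$. Take $\mathcal I=I_d$ and, under the alternative, draw $\mu\sim\mathcal N(0,\gamma I_d/n)$. Again $\|\mu\|\ge\varepsilon$ with probability at least $1-e^{-cd}$.

After the rotation in Step 1 of Lemma 8, the two laws of the entire data up to time $\tau+n$ differ in one independent vector. This vector is $\mathcal N(0,I_d)$ under the null and $\mathcal N(0,(1+\gamma)I_d)$ under the alternative. The relative entropy is

$$\tfrac d2\{\gamma-\log(1+\gamma)\}\le d\gamma^2/4\le Cc_0^2\ell .$$

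Inequality (5) gives (9) again, which is the desired contradiction. ∎

*Proof of Theorem 3.* The lower bound follows from Proposition 2 and $D(M)\ge1$.

For the upper bound, let $C_3\ge1$ be the memory constant in Proposition 1, and assume $M\ge2C_3d\log(2d\kappa)$. Put

$$k'=\min\Big\{d,\ \Big\lfloor\frac M{2C_3d\log2\kappa}\Big\rfloor\Big\}.$$

Then $k'\ge1$, the probe test with $k'$ probes fits in $M$ bits, and $\Lambda(k')\le4C_3\Lambda(k)$. If $\Lambda(k')/\varepsilon^2\le d$, apply Proposition 1. Otherwise $\Lambda(k)/\varepsilon^2\ge cd$, and the bound is trivial. ∎

*Proof of Corollary 4.* The range of $\eta$ is empty unless $d$ is large. Taking the median of a constant number of independent sketches reduces the failure probability to $0.01$. Use the hard instance with $\kappa=d$, $\tau=L=0$, $n=1$ and $\gamma=20\eta$.

Let $Q$ be the entrywise integer rounding of $d^3\Sigma^{-1}$, and let $S$ be its sketch. The entries of $Q$ are at most $d^4$ in absolute value. On the event $\|B\|\le3\sqrt r$, we have $\Sigma^{-1}\succeq I_d/10$, while the rounding error has operator norm at most $d/2$. On this event $Q$ is positive definite, and $x^\top Qx=(1\pm\eta)d^3x^\top\Sigma^{-1}x$ for all $x$. Off this event, let $S$ be a fixed string.

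Since $\eta\ge C/\sqrt d$, Chebyshev's inequality shows that each of the following holds with probability at least $0.99$:

- under $\mathbb Q_0$, $\ X_1^\top\Sigma^{-1}X_1\le(1+\eta)d$;
- under $\mathbb Q_1$, $\ X_1^\top\Sigma^{-1}X_1\ge(1-\eta)(1+10\eta)d$.

The second bound holds because the variance is multiplied by $1+\gamma$ on the kernel of $B^\top$.

For small $\eta$ we have $(1+\eta)^3<(1-\eta)^3(1+10\eta)$. Querying the sketch at $X_1$ therefore gives an event $\mathcal A$ with $\mathbb Q_0(\mathcal A)\le0.05$ and $\mathbb Q_1(\mathcal A)\ge0.95$. Lemma 8 yields

$$1\le C\Big(\frac{\eta^2}d+\frac{\eta^2M}{d\log d}\Big),$$

and hence $M\ge c\,d\eta^{-2}\log d$. ∎
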